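# A Short Proof of the Variance Bound for Policy Gradient Estimates with a Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Greensmith, Bartlett and Baxter (2004) bound the variance of the GPOMDP gradient estimate with a baseline in terms of the path length, the mixing time, and the variance of one stationary sample. This bound is what connects their optimal baseline to an algorithm that runs on a single path. We give a short, elementary proof of it, with the same hypotheses and constants. The key step is that, because the score has mean zero, the covariance of two samples decays at the mixing rate of the state chain, however much their discounted returns overlap. The argument improves the rate in the path length $T$ from $O(\ln^2(T)/T)$ to $O(1/T)$. It also avoids a lemma of the original proof that is false as stated there.

**Keywords:** policy gradient, GPOMDP, baseline, mixing time, autocovariance

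## 1. Introduction

A policy gradient method improves a controller by estimating the gradient of its average reward. The GPOMDP algorithm (Baxter and Bartlett, 2001) forms such an estimate from one sample path, by averaging the score of each action multiplied by the discounted rewards that follow it. Subtracting a baseline from these rewards changes the variance of the estimate but not its mean (Williams, 1992). The choice of a constant baseline was studied by Dayan (1990) and by Weaver and Tao (2001).

Greensmith, Bartlett and Baxter (2004), whom we abbreviate GBB, analyze general baselines in two steps. Their Theorem 7 bounds the variance along a path in terms of the variance of one stationary sample. Their Theorems 13 and 16 then minimize that variance over baselines. The second step is a least squares problem, so the difficulty lies in Theorem 7, which we take as the main theorem. We prove both steps here.

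The obstacle is that a sample depends on all later rewards, so distant samples share many terms. For averages of a function of one state, variance bounds of order $\tau/T$, with $\tau$ the mixing time, are known even without reversibility (Paulin, 2015). To use a result of this kind, GBB cut each return to a window of $S$ steps and pass to the Markov chain of windows. They then combine a mixing bound for that chain (their Lemma 1), a variance inequality proved through triangular discrimination (Theorem 4), three comparison lemmas (Lemmas 6, 24 and 25), and the tuning of a free parameter. However, a window takes at least $S$ steps to forget its initial value, contrary to their Lemma 1. Substituting Paulin's inequality for their Theorem 4 does not remove this problem. We know of no other proof of the theorem, although we have not compared the text of the related thesis of Greensmith (2005).

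We work with the state chain alone and bound the autocovariance of the samples directly. A reward that falls between two samples splits the time between them into two gaps. Centering the later sample gives decay across the second gap, and the zero mean of the earlier score gives decay across the first. The product of the two bounds is controlled by the total gap, wherever the reward falls. Summing the covariances gives the theorem.

The ingredients are classical. Our one mixing estimate is the contraction of Dobrushin (1956). Multiplying such estimates over successive gaps is the usual way to bound centered moments of a Markov chain (Saulis and Statulevičius, 1991; Durmus et al., 2021). Baxter and Bartlett (2001, proof of Theorem 2) use the zero mean of the score to control the effect of distant rewards on the *mean* of the estimate. From GBB we keep the comparison with untruncated returns, and the device of bounding short lags by the variance and long lags by mixing. Our contribution is the covariance bound of Lemma 2 and the observation that it suffices.

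## 2. Overview of Paper

Section 3 fixes the model and notation. Section 4 states the covariance bound and the variance bound that follows from it. Section 5 gives the main theorem and the optimal baseline. Appendix A discusses the earlier proof and is not used elsewhere. Appendices B and C contain the proof of the main theorem, which relies on no cited result.

## 3. Background

The setting is that of GBB. We write $\|\cdot\|$ for the Euclidean norm, $v'$ for the transpose of $v$, and $\mathrm{Var}(A)=\mathbb E\|A-\mathbb EA\|^2$ for a random vector $A$.

### 3.1 System Model

A controlled partially observable Markov decision process (POMDP) has finite sets of states, observations and actions. In state $X_t$ it emits an observation $Y_t\sim\nu(X_t)$. The policy draws an action $U_t\sim\mu(Y_t,\theta)$, and the next state is $j$ with probability $p_{X_tj}(U_t)$. State $i$ carries a reward $r(i)$. We fix the parameter $\theta\in\mathbb R^K$ and omit it from the notation. The states form a Markov chain, whose transition matrix we call $P$.

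**Assumption 1.** *The state chain is irreducible and aperiodic, with stationary distribution $\pi$.*

**Assumption 2.** *The rewards satisfy $|r(i)|\le\mathbf R$.*

**Assumption 3.** *The gradients $\nabla\mu_u(y)$ with respect to $\theta$ exist and satisfy $\|\nabla\mu_u(y)\|\le\mathbf B\mu_u(y)$.*

These assumptions hold throughout, and $X_0\sim\pi$. Write $Z_t=(X_t,Y_t,U_t,X_{t+1})$, and let $\mathcal H_t$ denote the history $(X_0,Y_0,U_0,\dots,X_t)$. The *score* is $g_t=\nabla\mu_{U_t}(Y_t)/\mu_{U_t}(Y_t)$. It is determined by $\mathcal H_{t+1}$, and

$$\|g_t\|\le\mathbf B,\qquad \mathbb E[g_t\mid X_t,Y_t]=\sum_u\nabla\mu_u(Y_t)=0.\tag{1}$$

### 3.2 Gradient Estimates

Fix a discount factor $\beta\in[0,1)$, integers $T,S\ge1$, and a function $a$ with $|a(Z_t)|\le\mathbf M$. A baseline is the special case $a(Z_t)=b(Y_t)$. Running GPOMDP for $S$ extra steps gives

$$\Delta_T^{(+S)}=\frac1T\sum_{t=0}^{T-1}g_t\left(J_{t+1}^{(+S)}-a(Z_t)\right),\qquad J_t^{(+S)}=\sum_{s=t}^{T+S}\beta^{s-t}r(X_s).$$

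The untruncated version is the average of a stationary sequence:

$$\Delta_T^{(\infty)}=\frac1T\sum_{t=0}^{T-1}F_t,\qquad F_t=g_t\left(J_{t+1}^{(\infty)}-a(Z_t)\right),\qquad J_t^{(\infty)}=\sum_{s=t}^{\infty}\beta^{s-t}r(X_s).$$

Each $F_t$, and both estimates, have norm at most

$$c=\mathbf B\left(\frac{\mathbf R}{1-\beta}+\mathbf M\right).$$

Let $J_\beta(j)=\mathbb E[J_t^{(\infty)}\mid X_t=j]$ be the discounted value function. The main theorem involves two quantities,

$$V=\mathrm{Var}\Big(g_0\big(J_\beta(X_1)-a(Z_0)\big)\Big),\qquad N=\mathbb E\Big\|g_0\big(J_1^{(\infty)}-J_\beta(X_1)\big)\Big\|^2.$$

Here $V$ is the variance of one sample when the value function is known, and $N$ is a noise term that does not depend on $a$. The Markov property gives $\mathbb E[F_0\mid Z_0]=g_0(J_\beta(X_1)-a(Z_0))$. By the law of total variance,

$$\sigma^2\stackrel{\text{def}}{=}\mathrm{Var}(F_0)=V+N.\tag{2}$$

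## 4. Dependent Samples

We measure dependence by the mixing time of the state chain.

**Definition 1.** *The* mixing time *$\tau$ is the least integer $t\ge1$ such that $\frac12\sum_l|P^t_{il}-P^t_{jl}|\le e^{-1}$ for all states $i,j$. For integers $n\ge0$ we put $\rho_n=e^{-\lfloor n/\tau\rfloor}$.*

We need one standard fact about mixing.

**Lemma 1.** *Let $W\in\mathbb R^K$ be a function of the path $(X_t,Y_t,U_t,X_{t+1},\dots)$, with $\|W\|\le w$. Then for $0\le s\le t$,*

$$\big\|\mathbb E[W\mid\mathcal H_s]-\mathbb EW\big\|\le2w\rho_{t-s}.$$

Two applications of it, one for each gap, bound the autocovariance $\gamma_k=\mathbb E[F_0'(F_k-\mathbb EF_k)]$.

**Lemma 2.** *For all $k\ge1$, we have $|\gamma_k|\le(2ec)^2e^{-k/\tau}$.*

The rate of decay does not involve $\beta$. Summing over $k$ gives the following.

**Theorem 3.** *For any $C\ge2ec$,*

$$\mathrm{Var}\big(\Delta_T^{(\infty)}\big)\le\min\left\{\sigma^2,\ \frac{\tau\sigma^2}{T}\left(3+2\ln\frac{C^2}{\sigma^2}\right)\right\},$$

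*where the right side is read as zero if $\sigma=0$.*

These three statements are proved in Appendix B.

## 5. Baselines

We first pass to the estimate that the algorithm computes, and then minimize the resulting bound over baselines.

### 5.1 The Bound for the Algorithm

**Theorem 4** (GBB, Theorem 7). *Consider a controlled POMDP satisfying Assumptions 1, 2 and 3, with $X_0\sim\pi$, and a function $a$ bounded in magnitude by $\mathbf M$. Put*

$$C_1=7+7\mathbf B(\mathbf R+\mathbf M),\qquad C_2=20\tau\mathbf B^2\mathbf R(\mathbf R+\mathbf M).$$

*For all $T,S\ge1$, with $L=\ln(e(S+1))$,*

$$\begin{aligned}\mathrm{Var}\big(\Delta_T^{(+S)}\big)\le{}&h\left(\frac{\tau L}{T}V\right)+h\left(\frac{\tau L}{T}N\right)\\&+\frac{2C_2}{(1-\beta)^2}\left[\ln\frac1\beta+\ln\left(\frac{C_1}{1-\beta}+\frac{K(1-\beta)^2}{C_2}\right)\right]\frac{(T+S)L}{T}\,\beta^S,\end{aligned}\tag{3}$$

*where $h$ is the continuous increasing function with $h(0)=0$ and*

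$$h(x)=9x+4x\ln\left(\frac{C_1}{1-\beta}+\frac{K}{4x}\right),\qquad x>0.$$

If $\beta=0$ or $C_2=0$, the last term of (3) is read as its limit, zero.

The proof, in Appendix C, first shows that

$$\mathrm{Var}\big(\Delta_T^{(+S)}\big)\le\mathrm{Var}\big(\Delta_T^{(\infty)}\big)+\frac{2c\mathbf{BR}}{1-\beta}\,\beta^{S+1},\tag{4}$$

and then checks that Theorem 3 and (4) together imply (3). The combination of Theorem 3 and (4) involves neither the dimension $K$ nor a logarithm of $S$ or $T$. For a fixed system and $S=T$ it gives the rate $O(1/T)$, whereas (3) gives $O(\ln^2(T)/T)$.

### 5.2 The Optimal Baseline

For a given bound $\mathbf M$, the baseline enters (3) only through $V$. For completeness we include the minimization of $V$, which is the calculation of GBB written as an orthogonal projection. Let $\xi$ be any function of $(X_0,Y_0)$, such as the observation, the state, or a constant. Write

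$$V(b)=\mathrm{Var}\Big(g_0\big(J_\beta(X_1)-b(\xi)\big)\Big).$$

**Theorem 5** (GBB, Theorems 13 and 16). *With the convention $0/0=0$, let*

$$b^*(\xi)=\frac{\mathbb E\big[\|g_0\|^2J_\beta(X_1)\mid\xi\big]}{\mathbb E\big[\|g_0\|^2\mid\xi\big]}.$$

*Then for every function $b$,*

$$V(b)=V(b^*)+\mathbb E\big[\|g_0\|^2(b(\xi)-b^*(\xi))^2\big].$$

*In particular $b^*$ minimizes $V$, and $V(b^*)=V(0)-\mathbb E[\|g_0\|^2b^*(\xi)^2]$.*

**Proof.** By (1), $\mathbb E[g_0b(\xi)]=0$, so

$$V(b)=\mathbb E\big[\|g_0\|^2(J_\beta(X_1)-b(\xi))^2\big]-\big\|\mathbb E[g_0J_\beta(X_1)]\big\|^2.$$

Write $J_\beta-b=(J_\beta-b^*)+(b^*-b)$ and expand the square. The cross term vanishes because $\mathbb E[\|g_0\|^2(J_\beta(X_1)-b^*(\xi))\mid\xi]=0$. Taking $b=0$ gives the last formula. ■

## 6. Conclusions

The variance bound of GBB holds as stated, and follows from one covariance estimate on the state chain. Although GPOMDP samples share their rewards over a horizon of order $1/(1-\beta)$, the zero mean of the score makes their covariances decay at the mixing rate. Compared with independent samples, dependence therefore increases the variance of the untruncated estimate by a factor of at most $\tau(3+4\ln(2ec/\sigma))$, for every path length.

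## Appendix A. Discussion of the Earlier Proof

Lemma 1 of GBB asserts that the chain of windows $(X_t,\dots,X_{t+S})$ has mixing time at most $\tau\ln(e(S+1))$. They attribute it to Bartlett and Baxter (2002). Our remarks concern only the statement in GBB, with their definition of mixing time, which is Definition 1 above.

Let the states be independent and uniform on $\{-1,1\}$, so that $\tau=1$. Start one window at $(1,\dots,1)$ and another at $(-1,\dots,-1)$. Their first coordinates differ at every time $t\le S$, so the total variation distance remains one. At time $S+1$ their distributions agree. The mixing time is therefore $S+1$, which exceeds $\ln(e(S+1))$ for all $S\ge1$. With the valid bound $\tau+S$, the window argument has $(\tau+S)/T$ in place of $\tau L/T$, and this does not tend to zero at the intended choice $S=T$.

The window argument never uses the zero mean of the score, and (3) fails without that property. In the same example take $r(i)=i$ and $a=0$, and replace $g_t$ by the constant $1$. Then $\gamma_k=\beta^k/(1-\beta^2)$. Put $\beta=1-1/n$ and $T=S=n^2$. As $n\to\infty$,

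$$\mathrm{Var}\big(\Delta_T^{(\infty)}\big)=\frac1T\sum_{|k|<T}\left(1-\frac{|k|}{T}\right)\frac{\beta^{|k|}}{1-\beta^2}\longrightarrow1.$$

Truncation changes the estimate by at most $ne^{-n}$, so the left side of (3) also tends to one. Since $V+N=1/(1-\beta^2)\le n$, the right side is $O(\ln^2(n)/n)$.

## Appendix B. Proofs for Section 4

**Proof of Lemma 1.** For a vector-valued function $f$ of the state, let $\mathrm{diam}f=\max_{i,j}\|f(i)-f(j)\|$. Averaging cannot increase the diameter, so $\mathrm{diam}(Pf)\le\mathrm{diam}f$. The difference of two rows of $P^\tau$ has the form $\delta(p-q)$, where $p,q$ are probability vectors and $0\le\delta\le e^{-1}$. Hence $\mathrm{diam}(P^\tau f)\le e^{-1}\mathrm{diam}f$, and so $\mathrm{diam}(P^nf)\le\rho_n\,\mathrm{diam}f$.

Take $f(i)=\mathbb E[W\mid X_t=i]$, whose diameter is at most $2w$. By the Markov property $\mathbb E[W\mid\mathcal H_s]=(P^{t-s}f)(X_s)$, and $\mathbb EW$ is an average of the values of $P^{t-s}f$. The two differ by at most $2w\rho_{t-s}$. ■

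**Proof of Lemma 2.** Put $G=F_k-\mathbb EF_k$. Then $\|G\|\le2c$, and Lemma 1 gives

$$\big\|\mathbb E[G\mid\mathcal H_s]\big\|\le2c\rho_{k-s},\qquad1\le s\le k.\tag{5}$$

Expanding $F_0$,

$$\gamma_k=\sum_{s\ge1}\beta^{s-1}\,\mathbb E\big[r(X_s)\,g_0'G\big]-\mathbb E\big[a(Z_0)\,g_0'G\big].$$

Since $a(Z_0)g_0$ is determined by $\mathcal H_1$, (5) bounds the magnitude of the last term by $2\mathbf{BM}c\rho_{k-1}$.

For the term with index $s$, put $m=\min\{s,k\}$ and

$$W=\begin{cases}r(X_s)\,\mathbb E[G\mid\mathcal H_s]&s<k,\\ r(X_s)\,G&s\ge k.\end{cases}$$

In both cases $\mathbb E[r(X_s)g_0'G]=\mathbb E[g_0'W]$ and $\|W\|\le2\mathbf Rc\rho_{k-m}$. Also, $W$ is a function of the path from $X_m$ onward: in the first case the Markov property makes it a function of $X_s$ alone. Using $\mathbb Eg_0=0$, and then Lemma 1 a second time,

$$\big|\mathbb E[g_0'W]\big|=\Big|\mathbb E\big[g_0'\big(\mathbb E[W\mid\mathcal H_1]-\mathbb EW\big)\big]\Big|\le4\mathbf{BR}c\,\rho_{k-m}\,\rho_{m-1}.$$

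As $n+1\le\tau(\lfloor n/\tau\rfloor+1)$, we have $\rho_n\le e^{1-(n+1)/\tau}$. Thus $\rho_{k-m}\rho_{m-1}$ and $\rho_{k-1}$ are both at most $e^{2-k/\tau}$, and

$$|\gamma_k|\le\left(\frac{4\mathbf{BR}}{1-\beta}+2\mathbf{BM}\right)c\,e^{2-k/\tau}\le(2ec)^2e^{-k/\tau}.\qquad■$$

**Proof of Theorem 3.** By stationarity,

$$\mathrm{Var}\big(\Delta_T^{(\infty)}\big)=\frac1{T^2}\sum_{s,t=0}^{T-1}\gamma_{|s-t|}.$$

The Cauchy–Schwarz inequality gives $|\gamma_k|\le\sigma^2$. This proves the first bound and settles the case $\sigma=0$. Otherwise $0<\sigma\le c\le C$, and Lemma 2 gives

$$\begin{aligned}T\,\mathrm{Var}\big(\Delta_T^{(\infty)}\big)&\le\sigma^2+2\sum_{k\ge1}|\gamma_k|\le\sigma^2+2\int_0^\infty\min\{\sigma^2,C^2e^{-u/\tau}\}\,du\\&=\sigma^2+2\tau\sigma^2\left(1+\ln\frac{C^2}{\sigma^2}\right).\end{aligned}$$

The second bound follows because $\tau\ge1$. ■

## Appendix C. Proof for Section 5.1

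**Proof of Theorem 4.** Let $C=C_1/(1-\beta)$. Then $C\ge7$ and $C\ge7c\ge2ec$. The function $h$ is continuous at zero, and for $x>0$ its derivative is at least $9+4\ln C-4>0$.

*Truncation.* Put $D=\Delta_T^{(+S)}-\Delta_T^{(\infty)}$ and $A=\Delta_T^{(+S)}+\Delta_T^{(\infty)}$. Every omitted reward is discounted at least $S+1$ times, so $\|D\|\le\mathbf{BR}\beta^{S+1}/(1-\beta)$. Also $\mathrm{Var}(A)\le\mathbb E\|A\|^2\le4c^2$. By the Cauchy–Schwarz inequality,

$$\mathrm{Var}\big(\Delta_T^{(+S)}\big)-\mathrm{Var}\big(\Delta_T^{(\infty)}\big)=\mathbb E\big[D'(A-\mathbb EA)\big]\le\frac{2c\mathbf{BR}}{1-\beta}\,\beta^{S+1}\le\frac{C_2\,\beta^S}{(1-\beta)^2}.$$

This proves (4). The right side is at most the last term of (3), in which both the square bracket and $(T+S)L/T$ exceed one. It remains to show that

$$\mathrm{Var}\big(\Delta_T^{(\infty)}\big)\le h(\tau LV/T)+h(\tau LN/T).\tag{6}$$

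*The case $T<4\tau L$.* Since $h(x)\ge9x$, the right side of (6) is at least $V+N=\sigma^2$, and the first bound of Theorem 3 applies.

*The case $T\ge4\tau L$.* Let $v$ be $V$ or $N$, and put $x=\tau Lv/T\le v/4$. If $v>0$, the number $Q=C+K/(4x)$ is at least $C$ and at least $1/v\ge1/\sigma^2$. Hence $C^2/\sigma^2\le Q^3$. Since $L\ge1+\ln2>3/2$,

$$\frac{\tau v}{T}\left(3+2\ln\frac{C^2}{\sigma^2}\right)\le\frac xL\,(3+6\ln Q)\le9x+4x\ln Q=h(x).$$

Add these inequalities for $v=V$ and $v=N$, omitting any zero term. By (2) and the second bound of Theorem 3, this gives (6). ■
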